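\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vr}{v^{\mathrm{rob}}}

\begin{document}
\title{Distributionally Robust Partially Observable Markov Decision Process with Noisy Side Information Is Undecidable in Four Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distributionally robust partially observable Markov decision process (DR-POMDP) of Nakao, Jiang and Shen when side information reveals the realized transition-observation probabilities only up to an error $\delta$. As in their model, policies are deterministic and the ambiguity sets bound mean absolute deviations. With exact side information, or with none, DR-POMDP has the same value as a robust POMDP with interval uncertainty. We show that noise separates the two models. The finite-horizon value of the robust model is a computable algebraic number for every rational $\delta$. In contrast, for every rational $\delta\in(0,1/10]$, it is undecidable whether the noise lowers the value of DR-POMDP at all. This holds with four decision periods, one observation outcome and action-independent ambiguity sets, and noise in a single row of probabilities suffices. The threshold problem is complete for the co-recursively enumerable sets. An optimal policy always exists, but there is a four-period instance in which no optimal policy is computable.
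\end{abstract}

\section{Introduction}\label{sec:intro}

A partially observable Markov decision process (POMDP) describes a decision maker (DM) who controls a system whose state she cannot see. The probabilities that govern its transitions and observations are seldom known exactly. In the distributionally robust POMDP (DR-POMDP) of Nakao, Jiang and Shen \cite{NJS}, they are redrawn in every period from a distribution that an adversary, called nature, selects from a moment-based ambiguity set.

That model assumes that side information tells the DM the realized probabilities exactly at the end of each period. The assumption makes the belief a sufficient statistic and leads to a Bellman equation with a convex value function. Actual side information, such as weather or mobility data in epidemic control, is inexact. Ref.\ \cite{NJS} therefore adds noise in simulations, finds that the rewards change little, and argues that the assumption is mild.

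In this paper, we ask what the optimization problem becomes when the noise is part of the model. The DM receives a report that lies within $\delta$ of the realized probabilities, and she seeks the policy with the best worst-case reward. Can this policy be computed? Can she at least determine whether the noise costs her anything?

Both answers are negative. We use the mean absolute deviation ambiguity sets of \cite{NJS} and compare DR-POMDP with its robust counterpart, in which nature picks the probabilities from intervals without randomizing. For a finite horizon, the problem of comparing the optimal value with a given threshold behaves as follows.

\begin{center}
\begin{tabular}{l|ccc}
Side information & exact & noisy ($0<\delta\le 1/10$) & none\\ \hline
Robust POMDP & decidable & decidable & decidable\\
DR-POMDP & decidable & \textbf{undecidable} & decidable
\end{tabular}
\end{center}

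The middle column is our contribution. In the outer columns the two models have equal values. Undecidability holds with finitely many states and actions and only four periods, and in one such instance every optimal policy is uncomputable. The loss caused by noise is nevertheless $O(\delta)$, in agreement with the simulations in \cite{NJS}. Thus exact side information has a small effect on the reward, but the existence of an exact solution method depends on it.

The proof encodes an infinite tiling in a single decision. Noise lets nature hide which of finitely many tests it is applying. Nature then switches two rows of probabilities on or off by independent coin flips. A row that is on displays a position in the plane, and the DM is forced to name a tile for it. When both rows are on, she earns a payoff that is negative if the two positions are adjacent. Averaging over the coin flips checks that adjacent tiles match, although no single play contains both of the answers being compared.

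Section \ref{sec:lit} discusses earlier work and Section \ref{sec:model} defines the model. Section \ref{sec:results} compares the two models and states the main theorems. Section \ref{sec:reduction} gives the reduction from tiling, and Section \ref{sec:conclusion} lists open questions. Two proofs based on quantifier elimination appear in Appendix \ref{app:proofs}.

\section{Literature Review}\label{sec:lit}

Finite-horizon POMDPs can be solved exactly \cite{SS}, and their threshold problem is PSPACE-complete \cite{PT}. Exact solvability survives several forms of model uncertainty. Ref.\ \cite{Brice} proves PSPACE-completeness when the model is one of finitely many candidates. Ref.\ \cite{Latha} shows that robust POMDPs with rectangular polytopic uncertainty are equivalent to finite partially observable stochastic games, and that their finite-horizon threshold problems are decidable. There the DM receives no report of nature's choice. Ref.\ \cite{Bovy} studies how the value of a robust POMDP depends on when nature makes its choices and on whether it may revise them.

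The undecidability results that we know of for finite-state models use an unbounded horizon. Ref.\ \cite{MHC} treats infinite-horizon POMDPs. Ref.\ \cite{SP} proves that policy existence in discounted robust MDPs with non-rectangular uncertainty is co-r.e.-complete, that is, equivalent to the complement of the halting problem. We obtain the same degree of unsolvability with rectangular ambiguity and a fixed horizon.

Distributionally robust MDPs are developed in \cite{XM,YX}. Ref.\ \cite{Osogami} proves that the robust POMDP value function is convex when the realized probabilities enter the belief update. The proof of Theorem 1 in \cite{NJS} shows that, with exact side information, mean absolute deviation ambiguity reduces to interval uncertainty. Ref.\ \cite{RS} considers a DM who does not learn the probabilities and must track a collection of beliefs together with their rewards. Our decision procedure for the robust model adapts that idea to a continuum of reports.

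Our reduction starts from the tiling theorems of Berger \cite{Berger} and Myers \cite{Myers}. Checking a tiling by comparing answers about two positions is familiar from the NEXP-hardness of decentralized POMDPs \cite{BGIZ}, where two agents answer separately. Here one DM with perfect recall sees all reports, and the separation has to be produced by the moment constraints.

\section{Problem Description}\label{sec:model}

An instance has finite sets $\cS$, $\cA$, $\cZ$ of states, actions and observation outcomes, a number $T$ of decision periods, a discount factor $\beta\in(0,1]$, rewards $r_{as}$ and an initial belief $b^1$. A \emph{row} is an element of the probability simplex $\Delta=\Delta(\cS\times\cZ)$, and a \emph{kernel} is a collection $p=(p_s,\ s\in\cS)$ of rows. For every $(a,s)$, we are given a nominal row $\bar p_{as}$ and a vector of radii $c_{as}\ge0$. All data are rational.

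The ambiguity set in \cite[Section 4.2]{NJS} consists of the distributions of a row $p_s$ that satisfy $\E|p_s-\bar p_{as}|\le c_{as}$ entrywise. The mean is not required to equal $\bar p_{as}$. We attach a \emph{report} $y_s$ to the row, and for a noise level $\delta\ge0$ we define
\begin{equation}\label{eq:D}
\mathcal D^\delta_{as}=\Bigl\{\text{distributions of }(p_s,y_s)\in\Delta\times\Delta\ :\ \E|p_s-\bar p_{as}|\le c_{as},\ \ \|y_s-p_s\|_\infty\le\delta\ \text{a.s.}\Bigr\}.
\end{equation}
Each period has four steps.
\begin{enumerate}
\item The DM chooses an action $a$.
\item Nature chooses $\mu_s\in\mathcal D^\delta_{as}$ for every $s$, and the pairs $(p_s,y_s)$ are drawn from $\bigotimes_s\mu_s$. This product form is the rectangularity assumption of \cite{NJS}.
\item The next state and the outcome $z$ are drawn from the row of the current state.
\item The DM observes $z$ and the reported kernel $y$.
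\end{enumerate}
As in \cite{NJS}, a policy $\pi$ is a deterministic map from the DM's history to actions, and rewards are not observed. A strategy $\gamma$ of nature may use the current action and all past actions, kernels, reports and outcomes, but not the states. The value is
\[
v_\delta=\sup_\pi\inf_\gamma\ \E\Bigl[\sum_{t=1}^T\beta^{t-1}r_{a^ts^t}\Bigr].
\]
The case $\delta=0$ is the model of \cite{NJS}. If $\delta\ge1$, nature can always issue the same report, so there is no side information. We let nature use finitely supported distributions and allow arbitrary policies. Remark \ref{rem:borel} treats the Borel alternative.

The \emph{robust counterpart} restricts nature to the point masses in \eqref{eq:D}. It picks each row from
\[
P_{as}=\{p_s\in\Delta:\ |p_s-\bar p_{as}|\le c_{as}\}
\]
together with a report within $\delta$ of it. We denote the resulting value by $\vr_\delta$ and write $P_a=\prod_sP_{as}$. By Jensen's inequality, the mean of $p_s$ lies in $P_{as}$ under every distribution in $\mathcal D_{as}^\delta$.

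We use unnormalized beliefs, written as row vectors. Let $p^z$ be the matrix with entries $p_s(s',z)$, and let $r_a$ be the column vector $(r_{as})_s$. Since neither player sees the states, for fixed $(\pi,\gamma)$ we may first draw the kernels and reports at every node $\nu$ of the tree of outcome sequences. Put $b_\nu=b^1$ at the root and $b_{\nu z}=b_\nu p_\nu^z$. The expected reward is then
\begin{equation}\label{eq:tree}
\E\Bigl[\sum_{t=1}^T\beta^{t-1}\sum_{\nu\in\cZ^{t-1}}b_\nu r_{a_\nu}\Bigr].
\end{equation}

\section{Optimal Value and Policy under Noise}\label{sec:results}

In Section \ref{sec:robust}, we relate DR-POMDP to its robust counterpart and show that the latter can be solved exactly. In Section \ref{sec:main}, we state the undecidability results.

\subsection{Comparison with Robust POMDP}\label{sec:robust}

The following proposition provides the baseline. Its case $\delta=0$ is contained in \cite{NJS}, the convexity argument is from \cite{Osogami}, and the error bound is a standard simulation argument (cf.\ \cite{KS}).

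\begin{proposition}\label{prop:compare}
Let $R=\max_{a,s}|r_{as}|$. For every $\delta\ge0$,
\[
v_0-R|\cS||\cZ|\,T(T-1)\,\delta\ \le\ v_\delta\ \le\ \vr_\delta\ \le\ v_0 .
\]
Moreover, $v_\delta=\vr_\delta$ if $\delta=0$ or $\delta\ge1$.
\end{proposition}

\begin{proof}
For $b\in\R_+^{\cS}$, define $W^{T+1}=0$ and
\begin{equation}\label{eq:W}
W^t(b)=\max_{a}\min_{p\in P_a}\Bigl\{br_a+\beta\sum_zW^{t+1}(bp^z)\Bigr\}.
\end{equation}
By induction, $W^t$ is $(T-t+1)R$-Lipschitz in the $\ell_1$ norm. It is also convex, because the set of pairs $(b,(b_sp_s)_s)$ with $b\ge0$ and $p\in P_a$ is convex. By choosing minimizers in \eqref{eq:W} and reporting them truthfully, nature ensures $v_\delta\le\vr_\delta\le W^1(b^1)$.

Let the DM start from $b^1$, update $\hat b_{\nu z}=\hat b_\nu y_\nu^z$, and choose a maximizer in \eqref{eq:W} at $\hat b_\nu$. Put $\rho=|\cS||\cZ|\delta$. Then $\sum_z\|\hat b_\nu(p_\nu^z-y_\nu^z)\|_1\le\rho\|\hat b_\nu\|_1$. Over the nodes of period $t$, we have $\sum_\nu\|\hat b_\nu\|_1=1$ and hence $\sum_\nu\|b_\nu-\hat b_\nu\|_1\le(t-1)\rho$. The conditional mean of $p_\nu$ lies in $P_{a_\nu}$, so convexity and the Lipschitz bound give
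\[
W^t(\hat b_\nu)\le\hat b_\nu r_{a_\nu}+\beta\,\E\Bigl[\sum_zW^{t+1}(\hat b_{\nu z})\Bigm|\text{history at }\nu\Bigr]+(T-t)R\rho\|\hat b_\nu\|_1 .
\]
Summing over the tree shows that \eqref{eq:tree} is at least $W^1(b^1)-R\rho\sum_t[(T-t)+(t-1)]$. Taking $\delta=0$ identifies $W^1(b^1)$ with $v_0$, and the inequalities follow.

Now let $\delta\ge1$. Nature may always report one fixed kernel, so in both models it suffices to consider policies that ignore the reports. For such a policy, set $\alpha^\nu=0$ after period $T$ and
\[
\alpha_s^\nu=r_{a_\nu s}+\beta\min_{p_s\in P_{a_\nu s}}\sum_{s',z}p_s(s',z)\,\alpha^{\nu z}_{s'}.
\]
The objective is linear in $p_s$, so only the mean of the row matters. By backward induction, the worst-case reward is $b^1\alpha^{\mathrm{root}}$ in both models.
\end{proof}

For intermediate $\delta$, the DM has a continuum of histories and does not know her own belief. The robust counterpart can still be solved exactly.

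\begin{theorem}\label{thm:robust}
For every instance and every rational $\delta\ge0$, the value $\vr_\delta$ is an algebraic number that can be computed exactly. In particular, for rational $\kappa$ it is decidable whether $\vr_\delta\ge\kappa$.
\end{theorem}

The proof is in Appendix \ref{app:proofs}. Together with Proposition \ref{prop:compare}, it gives all the decidable entries of the table in Section \ref{sec:intro}.

\subsection{Undecidability of DR-POMDP}\label{sec:main}

We first record an upper bound, also proved in Appendix \ref{app:proofs}.

\begin{proposition}\label{prop:compact}
The supremum defining $v_\delta$ is attained. There is an algorithm that, given an instance and rational $\delta,\kappa$, halts if and only if $v_\delta<\kappa$. Both statements remain true if each row has its own noise level.
\end{proposition}

Our main result shows that this bound is tight. Recall that Wang tiles are unit squares with colored edges, to be placed without rotation so that touching edges have equal colors.

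\begin{theorem}\label{thm:main}
Fix rational numbers $\delta\in(0,1/10]$ and $\beta\in(0,1]$. From a finite set of Wang tiles, one can compute an instance with $T=4$, $|\cZ|=1$ and action-independent ambiguity sets such that $v_0=\vr_\delta=0$ and
\[
v_\delta=0\ \text{ if the set tiles the plane},\qquad v_\delta<0\ \text{ otherwise}.
\]
Consequently, deciding whether $v_\delta\ge\kappa$ is co-r.e.-complete, and neither $v_\delta=v_0$ nor $v_\delta=\vr_\delta$ is decidable. The same conclusions hold in the variant where the row of the initial state has noise level $\delta$ and all other rows are reported exactly.
\end{theorem}

Call a policy \emph{computable} if some algorithm returns its action at every history whose reports are rational.

\begin{theorem}\label{thm:policy}
For all $\delta$ and $\beta$ as in Theorem \ref{thm:main}, there is a four-period instance that has an optimal policy but no computable optimal policy.
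\end{theorem}

\begin{remark}
The restriction to deterministic policies, which we inherit from \cite{NJS}, is essential. The minimax step in \cite{Osogami,NJS} represents $v_0$ through convex combinations of continuation vectors. A DM who may use private lotteries can implement these combinations and secure $v_0$ without any report.
\end{remark}

\section{Reduction from Tiling}\label{sec:reduction}

We use two published results.
\begin{itemize}
\item[(B)] From a Turing machine, one can compute a finite set of Wang tiles that tiles the plane if and only if the machine does not halt \cite{Berger,Robinson}.
\item[(M)] Some finite set of Wang tiles tiles the plane but admits no computable tiling \cite{Myers}.
\end{itemize}
Section \ref{sec:label} turns tiling into a labeling problem with linear inequalities. Sections \ref{sec:game}--\ref{sec:sound} express that problem as a one-period game, and Section \ref{sec:embed} embeds the game in a DR-POMDP.

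\subsection{A Labeling Problem}\label{sec:label}

A \emph{quadrant system} consists of a finite set $\Theta$, a subset $\Theta_0$ and relations $M_1,M_2\subseteq\Theta^2$. A solution is a map $\theta:\{0,1,\dots\}^2\to\Theta$ with $\theta(0,0)\in\Theta_0$ and $(\theta(m),\theta(m+e_d))\in M_d$ for all $m$ and $d=1,2$, where $e_1,e_2$ are the unit vectors.

Folding the plane along both axes turns a set of Wang tiles into a quadrant system. The site $m$ stores the four tiles at $(\pm m_1,\pm m_2)$ and two bits. If bit $d$ is set, the stored tiles must not depend on the $d$th sign. Both bits are set at the origin. A step in direction $d$ clears bit $d$, copies the other bit, and requires each of the four layers to match in the corresponding direction. Thus bit $d$ is set exactly when $m_d=0$, and solutions correspond computably to tilings of the plane.

A \emph{labeling system} has a finite set of \emph{types}, a finite set $G$ of \emph{labels}, and directed edges between distinct types, with at most one edge for each unordered pair. Each edge $e$ carries a set $F_e\subseteq G^2$ and a finite nonempty set $\Psi_e$ of rational affine functions on $\R^3\times\R^3$. Put $\varphi_e=\max_{\psi\in\Psi_e}\psi$. A \emph{labeling} of $X\subseteq\R^3$ gives a label $\lambda(\tau,x)$ to each type $\tau$ and each $x\in X$. It is \emph{proper} if, for every edge $e=(\tau,\tau')$ and all $x,x'\in X$,
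\begin{equation}\label{eq:proper}
\bigl(\lambda(\tau,x),\lambda(\tau',x')\bigr)\in F_e\quad\Longrightarrow\quad\varphi_e(x,x')\ge0 .
\end{equation}

\begin{lemma}\label{lem:label}
From a quadrant system, one can compute a labeling system with the following properties.
\begin{itemize}
\item[(a)] If the quadrant system has a solution, then $\R^3$ has a proper Borel labeling.
\item[(b)] Every proper labeling of $[0,1]^3$ yields a solution. The solution is computable if the labeling is computable at rational points.
\end{itemize}
\end{lemma}

\begin{proof}
The types are the residues modulo $5$ and a symbol $*$. The labels are $G=\Theta\cup\{\mathrm{blank}\}$. Write $\hat x=(x_1,x_2)$, and let $\sigma_d$ be the map of $\R^2$ that halves coordinate $d$. For each residue $\tau$ and $d=1,2$, include the edge $(\tau,\tau+d)$ with
\[
F=\{(g,g'):g\in\Theta,\ (g,g')\notin M_d\},\qquad
\varphi=\max\bigl\{-x_3',\ \|\hat x'-\sigma_d\hat x\|_\infty+x_3'-x_3/2\bigr\}.
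\]
These ten edges join ten different pairs of types. Include also the edge $(*,0)$ with
\[
F=G\times(G\setminus\Theta_0),\qquad
\varphi=\max\bigl\{-x_3',\ \|\hat x'-(\tfrac34,\tfrac34)\|_\infty+x_3'-\tfrac14\bigr\}.
\]

(a) Let $\theta$ be a solution. The open rectangles $C_m=\prod_{d}(2^{-m_d-1},2^{-m_d})$ are disjoint, and $\sigma_dC_m=C_{m+e_d}$. For $x_3>0$, let $B(x)$ be the closed square with center $\hat x$ and half-width $x_3$. For every type, label $x$ by $\theta(m)$ if $x_3>0$ and $B(x)\subseteq C_m$, and by blank if there is no such $m$.

Suppose that $\varphi(x,x')<0$ on the edge $(\tau,\tau+d)$ and that $x$ is not blank, say $B(x)\subseteq C_m$. Then $x'_3>0$ and $B(x')\subseteq\sigma_dB(x)\subseteq C_{m+e_d}$, so the pair of labels lies in $M_d$. If $\varphi(x,x')<0$ on the edge $(*,0)$, then $x_3'>0$ and $B(x')\subseteq C_{(0,0)}$, so the label of $x'$ lies in $\Theta_0$. This proves \eqref{eq:proper}.

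(b) Put $x^m=(\frac34 2^{-m_1},\frac34 2^{-m_2},\frac18 4^{-m_1-m_2})$ and $\tau_m=m_1+2m_2\bmod5$. Then $\tau_{m+e_d}=\tau_m+d$, and on that edge $\varphi(x^m,x^{m+e_d})=-x_3^m/4<0$. On the edge $(*,0)$ we have $\varphi(x,x^{(0,0)})=-1/8$ for all $x$. By \eqref{eq:proper} and induction on $m_1+m_2$, the map $\theta(m)=\lambda(\tau_m,x^m)$ takes values in $\Theta$ and is a solution.
\end{proof}

\subsection{A One-period Game}\label{sec:game}

Fix a labeling system and a rational noise level $\eta\in[0,1/10]$.

\paragraph{Probes.} For each type, create $2|G|+3$ \emph{probes}. An ordered pair of probes is a \emph{link} if their types form an edge. Probe $i$ has a row $p_i$, which is a probability vector on $\{0,\dots,6\}$, and a report $y_i\in\R^7$. For $p\in\R^7$, define its \emph{level} and its \emph{position} by
\[
\ell(p)=1-p(0),\qquad \xi(p)=\bigl(10p(1)-1,\ 10p(2)-1,\ 10p(3)-1\bigr).
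\]
A joint distribution of the pairs $(p_i,y_i)$ is \emph{admissible} if the pairs are independent and
\[
\E\,\ell(p_i)\le\tfrac12,\qquad\|y_i-p_i\|_\infty\le\eta\ \text{ a.s.}\qquad\text{for all }i.
\]

Split each $\psi\in\Psi_e$ into affine parts as $\psi(x,x')=\psi_1(x)+\psi_2(x')$, and define
\[
\hat\psi_n(p)=\psi_n(\xi(p))+10\eta\|\nabla\psi_n\|_1,\qquad n=1,2.
\]
The second term compensates for the noise:
\begin{equation}\label{eq:comp}
\hat\psi_n(p)\ge\psi_n(\xi(y))\qquad\text{whenever }\|y-p\|_\infty\le\eta .
\end{equation}
Choose a rational $\varepsilon>0$ such that $\varepsilon|\hat\psi_n|\le1/2$ on the simplex for all $\psi$ and $n$.

\paragraph{Actions.} There are two kinds of actions. An \emph{alarm} names three probes. A \emph{regular} action declares every probe \emph{low}, \emph{middle} or \emph{high}, with at most two probes not low, and gives a label to each high probe. If it has two high probes and they form a link $(i,j)$ over an edge $e$, it also specifies a function $\psi\in\Psi_e$. We then say that it \emph{certifies} $(i,j)$ by $\psi$. The action set is finite. Action $a$ earns the affine payoff $f_{ai}(p_i)$ of Table \ref{tab:f} on probe $i$. The payoff in the fourth line lies in $[0,2]$.

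\begin{table}[ht]
\centering
\caption{Payoff of action $a$ on probe $i$}\label{tab:f}
\begin{tabular}{l|l}
Role of $i$ in $a$ & $f_{ai}(p)$\\ \hline
low & $3/10-\ell(p)$\\
middle & $4-5\ell(p)$\\
high, not in a certified link & $1-\ell(p)$\\
$n$th probe of a link certified by $\psi$ & $3/2-\ell(p)+\varepsilon\hat\psi_n(p)$\\
named by the alarm $a$ & $13\,(10\ell(p)-1)$\\
not named by the alarm $a$ & $0$\\ \hline
\end{tabular}
\end{table}

\paragraph{Tests.} A test $k$ consists of a set $I_k$ of at most two probes and constants $d_k(a)$. Its payoff is
\begin{equation}\label{eq:test}
u_k(a,p)=d_k(a)+\sum_{i\in I_k}f_{ai}(p_i).
\end{equation}
We use the following finite family $K$ of tests.
\begin{enumerate}
\item The \emph{null test} has payoff $0$.
\item For each probe $i$, the \emph{single test} $i$ has payoff $f_{ai}(p_i)$.
\item For distinct probes $i,j$, the \emph{frequency test} $(i,j)$ has $I_k=\emptyset$. It pays $0$ if $a$ declares $i$ low, $-1$ if $a$ certifies $(i,j)$ or $(j,i)$, and $5$ otherwise.
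\item For each link $(i,j)$ over an edge $e$ and each $(g,g')\in F_e$, the \emph{pair test} $(i,j,g,g')$ has $I_k=\{i,j\}$. We write its payoff as $1-\ell(p_i)-\ell(p_j)+U$ and choose $d_k(a)$ according to three cases.
\begin{itemize}
\item[(A)] The action is regular, neither $i$ nor $j$ is in a certified link, $i$ is either low or high with label $g$, and $j$ is either low or high with label $g'$. Then $f_{ai}+f_{aj}$ is a constant minus $\ell(p_i)+\ell(p_j)$. We choose $d_k(a)$ so that $U=0$.
\item[(B)] The action certifies $(i,j)$ by $\psi$. We put $d_k(a)=-2$, so that $U=\varepsilon\hat\psi_1(p_i)+\varepsilon\hat\psi_2(p_j)\ge-1$.
\item[(C)] In all other cases we put $d_k(a)=32$. Every payoff in Table \ref{tab:f} is at least $-13$, so $U\ge5$.
\end{itemize}
\end{enumerate}
A \emph{rule} maps the reports $(y_i)_i$ to an action and does not depend on the test. It \emph{passes} a test under a given distribution if its expected payoff is nonnegative.

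\subsection{From Labelings to Rules}\label{sec:complete}

Given a labeling $\lambda$ of $\R^3$, define the \emph{honest rule} as follows. If at least three probes have $\ell(y_i)>1/5$, it raises an alarm naming the first three. Otherwise it declares probe $i$
\[
\text{low if }\ell(y_i)\le\tfrac15,\qquad\text{middle if }\tfrac15<\ell(y_i)<\tfrac7{10},\qquad\text{high if }\ell(y_i)\ge\tfrac7{10}.
\]
A high probe $i$ of type $\tau$ receives the label $\lambda(\tau,\xi(y_i))$. A link $(i,j)$ of high probes is certified by the first $\psi\in\Psi_e$ that attains $\varphi_e(\xi(y_i),\xi(y_j))$.

\begin{lemma}\label{lem:complete}
If $\lambda$ is proper, the honest rule passes every test under every admissible distribution. For arbitrary $\lambda$, it passes every test under every admissible point mass.
\end{lemma}

\begin{proof}
We have $|\ell(y_i)-\ell(p_i)|\le1/10$. Hence a low probe has $\ell(p_i)\le3/10$, a middle probe has $\ell(p_i)\le4/5$, and a probe named by an alarm has $\ell(p_i)\ge1/10$. So the payoff of a single test is never negative.

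Let $H_i$ be the event $\ell(y_i)\ge7/10$. It implies $\ell(p_i)\ge3/5$, so $\Pr(H_i)\le5/6$ by Markov's inequality. Let $Y_i$ equal $-1$ on $H_i$ and $5$ otherwise. Then $\E Y_i\ge0$.

The frequency test $(i,j)$ pays $5$ on $H_i\setminus H_j$, and it can pay $-1$ only on $H_i\cap H_j$. Its payoff is therefore at least $\one_{H_i}Y_j$, which has nonnegative mean by independence.

Consider the pair test $(i,j,g,g')$. Let $L_i\subseteq H_i$ be the event that $H_i$ occurs and the label given by $\lambda$ to the type and reported position of $i$ differs from $g$. Define $L_j\subseteq H_j$ in the same way with $g'$. We claim that
\begin{equation}\label{eq:U}
U\ \ge\ \one_{L_i}Y_j+\one_{L_j}Y_i .
\end{equation}
Outside $H_i\cap H_j$, case (B) cannot occur, so $U\ge0$. There the right-hand side is $5$ if $L_i$ or $L_j$ occurs and $0$ otherwise. If one of them occurs, the action falls under case (C), so \eqref{eq:U} holds.

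On $H_i\cap H_j$, the right-hand side is $-\one_{L_i}-\one_{L_j}$. Since $U\ge-1$, we may assume that neither $L_i$ nor $L_j$ occurs. If the action is an alarm, then $U\ge5$. Otherwise it certifies $(i,j)$, and the two labels are $(g,g')\in F_e$. By \eqref{eq:comp} and \eqref{eq:proper},
\[
U\ge\varepsilon\,\varphi_e(\xi(y_i),\xi(y_j))\ge0 .
\]
This proves \eqref{eq:U}. Independence gives $\E U\ge0$, and admissibility gives $\E[1-\ell(p_i)-\ell(p_j)]\ge0$. Hence the pair test is passed.

Under an admissible point mass, $\ell(y_i)\le3/5$ for all $i$. Then no $H_i$ occurs, and the argument does not use that $\lambda$ is proper.
\end{proof}

\subsection{From Rules to Labelings}\label{sec:sound}

A rule that passes all tests need not be honest. For example, it may declare a probe middle although the probe shows nothing. It can do this for only two probes at a time, which is why each type has several probes.

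\begin{lemma}\label{lem:sound}
Suppose that a rule passes every test under every finitely supported admissible distribution whose reports are probability vectors. Then $[0,1]^3$ has a proper labeling. This labeling is computable at rational points if the rule is computable at rational reports.
\end{lemma}

\begin{proof}
For $x\in[0,1]^3$, define the probability vector $y^x$ by
\[
y^x(0)=0,\qquad y^x(d)=\frac{1+x_d}{10},\qquad y^x(d+3)=\frac13-y^x(d),\qquad d=1,2,3 .
\]
It has level $1$ and position $x$. A probe is \emph{off} if its row and report both equal $(1,0,\dots,0)$, and it is \emph{on at $x$} if both equal $y^x$. To \emph{toss} a probe at $x$ means to make it off or on at $x$ with probability $1/2$ each. Tossing some probes independently and keeping the others off gives an admissible distribution.

Let $a_\emptyset$ be the action of the rule when all probes are off. Let $a_{ix}$ be its action when only $i$ is on, at $x$. Let $a_{ix,jx'}$ be its action when only $i$ and $j$ are on, at $x$ and $x'$.

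\emph{Step 1: none of these actions is an alarm.} Suppose that one of them is. It names a probe $h$ that is off in the corresponding profile. Toss the at most two probes that are on in that profile, and apply the single test $h$. The profile occurs with probability at least $1/4$ and pays $-13$. Every other profile pays at most $4$, because $h$ stays off. The expected payoff is at most $-13/4+3<0$, a contradiction.

Call a probe \emph{good} if it is low in $a_\emptyset$. Every type has at least $2|G|+1$ good probes.

\emph{Step 2: if $i$ is good, then $a_{ix}$ declares $i$ high and certifies nothing.} Toss $i$ at $x$. The single test $i$ pays $3/10$ when $i$ is off. When $i$ is on, it would pay $-7/10$ if $i$ were low and $-1$ if $i$ were middle. Hence $i$ is high in $a_{ix}$. At most two probes are not low, so a certified link would consist of $i$ and some probe $j$. The frequency test $(i,j)$ would then have expected payoff $(0-1)/2<0$.

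For good $i$, let $g(i,x)$ be the label of $i$ in $a_{ix}$. At most one probe other than $i$ is not low in $a_{ix}$. If there is one, we say that $(i,x)$ \emph{masks} it.

\emph{Step 3: unmasked links satisfy \eqref{eq:proper}.} Let $(i,j)$ be a link of good probes over an edge $e$. Suppose that $(i,x)$ does not mask $j$, that $(j,x')$ does not mask $i$, and that $(g,g')=(g(i,x),g(j,x'))$ lies in $F_e$. We show that $\varphi_e(x,x')\ge0$.

Toss $i$ at $x$ and $j$ at $x'$. The single test $i$ pays $3/10$ in each of the two profiles where $i$ is off, and it pays $0$ when only $i$ is on. It must therefore pay at least $-3/5$ when both are on. This excludes low and middle, so $i$ is high in $a_{ix,jx'}$. By symmetry, so is $j$. Thus $a_{ix,jx'}$ certifies $(i,j)$ by some $\psi\in\Psi_e$.

Keep the reports unchanged, but replace the row that $i$ has when it is on by
\[
p_i(0)=0,\qquad p_i(d)=y^x(d)-\eta\,\mathrm{sign}(\partial_d\psi_1),\qquad p_i(d+3)=\tfrac13-p_i(d),\qquad d=1,2,3 .
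\]
Since $p_i(d)\in[0,3/10]$, this is a probability vector of level $1$ within $\eta$ of $y^x$. It satisfies $\hat\psi_1(p_i)=\psi_1(x)$. Change the row of $j$ in the same way, so that $\hat\psi_2(p_j)=\psi_2(x')$. The distribution remains admissible, and the rule takes the same four actions.

In the pair test $(i,j,g,g')$, the actions $a_\emptyset$, $a_{ix}$ and $a_{jx'}$ fall under case (A), and $a_{ix,jx'}$ falls under case (B). Both levels have mean exactly $1/2$. Hence the expected payoff is $\varepsilon\psi(x,x')/4$. It is nonnegative, so $\varphi_e(x,x')\ge\psi(x,x')\ge0$.

\emph{Step 4: the labeling.} For each type $\tau$ and point $x$, the pigeonhole principle gives a label that equals $g(i,x)$ for at least three good probes $i$ of type $\tau$. Let $\lambda(\tau,x)$ be the first such label.

Consider an edge $(\tau,\tau')$ and points $x,x'$. Take three such probes for $(\tau,x)$ and three for $(\tau',x')$. They form nine links. Each of the six probes masks at most one probe, so at least three of the links have no masking in either direction. Step 3, applied to one of them, gives \eqref{eq:proper}. Finally, for rational $x$, the label $\lambda(\tau,x)$ is found by finitely many evaluations of the rule at rational reports.
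\end{proof}

\subsection{The Four-period Instance}\label{sec:embed}

Given a set of Wang tiles, form its quadrant system, the labeling system of Lemma \ref{lem:label}, and the game of Section \ref{sec:game}. Take $\eta=\delta$ in the model with uniform noise, and $\eta=0$ in the variant with one noisy row.

The instance has the actions of the game and one observation outcome. Its states are the initial state $s_0$, a sink, three states $k,k',k''$ for each test $k\in K$, and eight states $i,(i,0),\dots,(i,6)$ for each probe $i$. The nominal rows and radii are the same for all actions. Radii that are not mentioned are zero.
\begin{itemize}
\item The nominal row of $s_0$ puts mass $1-\delta$ on the sink and $\delta/|K|$ on each state $k$. The entries $k$ have radius $1$. Thus the feasible rows put masses $\delta w_k$ on the states $k$, where $w$ is any probability vector on $K$. All these rows are within $\delta$ of the nominal row.
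\item State $k$ moves to $k'$ with probability $1/3$, to each $i\in I_k$ with probability $1/3$, and to the sink otherwise. State $k'$ moves to $k''$.
\item The nominal row of probe $i$ is the point mass on $(i,0)$. The entry $(i,0)$ has radius $1/2$, and the entries $(i,1),\dots,(i,6)$ have radius $1$. The moment constraints thus say exactly that the row is supported on these seven states and that $\E\,\ell(p_i)\le1/2$.
\item All other states move to the sink.
\end{itemize}
Action $a$ earns $d_k(a)$ in state $k''$. In state $(i,o)$, it earns the value of $f_{ai}$ at the point mass on $o$. All other rewards are zero.

Rewards can be earned only in period 4. Let $w$ be drawn in period 1, let $p=(p_i)_i$ be the probe rows drawn in period 3, and let $a$ be the action in period 4. Since each $f_{ai}$ is affine, \eqref{eq:tree} and \eqref{eq:test} show that the expected reward is
\begin{equation}\label{eq:reward}
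\frac{\beta^3\delta}{3}\ \E\Bigl[\sum_{k\in K}w_k\,u_k(a,p)\Bigr].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Nature can put all of $w$ on the null test, so every value under consideration is at most $0$.

Let the DM apply an honest rule in period 4 to the probe reports of period 3, reading the entries $(i,0),\dots,(i,6)$ of the report for probe $i$. Conditionally on the first two periods, $w$ is fixed and the probe pairs have an admissible distribution. In the robust counterpart this distribution is a point mass. Lemma \ref{lem:complete} and \eqref{eq:reward} then give $\vr_\delta=\vr_0=0$, and Proposition \ref{prop:compare} gives $v_0=0$. If the set tiles the plane, Lemma \ref{lem:label}(a) provides a proper labeling, and Lemma \ref{lem:complete} gives $v_\delta=0$.

Conversely, suppose that $v_\delta=0$. By Proposition \ref{prop:compact}, some policy $\pi$ guarantees $0$. Fix a test $k$ and a distribution as in Lemma \ref{lem:sound}. Let nature choose $w_k=1$ in period 1 and report the nominal row of $s_0$. In period 3, let it draw the probe pairs from the given distribution. Let every other row and report be nominal.

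The DM's history then varies only through the probe reports of period 3. Hence her last action is given by one rule, which depends neither on $k$ nor on the distribution. By \eqref{eq:reward}, this rule passes every test under every such distribution. Lemmas \ref{lem:sound} and \ref{lem:label}(b) yield a tiling of the plane.

The claims on decidability now follow from Berger's theorem and Proposition \ref{prop:compact}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:policy}]
Apply the construction to Myers's tile set. Then $v_\delta=0$, and an honest rule attains this value. If some optimal policy were computable, the rule extracted from it in the preceding proof would be computable at rational reports. Lemmas \ref{lem:sound} and \ref{lem:label}(b) would then give a computable tiling, a contradiction.
\end{proof}

\begin{remark}\label{rem:borel}
The reduction and Theorem \ref{thm:policy} remain valid if policies must be Borel and nature may use all Borel distributions. When a tiling exists, the honest policy is Borel, and Lemma \ref{lem:complete} does not use finite support. When none exists, the value is already negative for the larger class of policies and the smaller class of distributions used above.
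\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have made the error in the side information part of the DR-POMDP model. Without that error, nature gains nothing by randomizing, and mean absolute deviation ambiguity is equivalent to interval uncertainty. With an arbitrarily small error, the interval model remains exactly solvable, whereas the distributionally robust model is undecidable in four periods and can have only uncomputable optimal policies.

Several questions remain open. We do not know whether two or three periods suffice for undecidability, or what happens for $1/10<\delta<1$. Lemma \ref{lem:complete} uses the independence of the rows, so it does not cover a model in which nature may correlate them. Finally, our lower bound concerns exact optimality, and the complexity of approximating $v_\delta$ to an accuracy much finer than $\delta$ remains to be determined.

\appendix
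\section{Proofs of Theorem \ref{thm:robust} and Proposition \ref{prop:compact}}\label{app:proofs}

Both proofs use Tarski's theorem \cite{Tarski}: every first-order formula over the ordered field $\R$ with rational coefficients can be converted by an algorithm into an equivalent quantifier-free formula.

\begin{proof}[Proof of Theorem \ref{thm:robust}]
For a policy $\pi$ covering periods $t,\dots,T$ and $b\in\R_+^{\cS}$, let $J^t(\pi,b)$ be its worst-case reward in the robust counterpart. It is an infimum of linear functions of $b$ and hence concave. Put
\[
P_a(y)=\{p\in P_a:\ \|p-y\|_\infty\le\delta\}.
\]
If $\pi$ starts with $a$ and continues with $\pi_{yz}$ after observing $(y,z)$, then
\begin{equation}\label{eq:J}
J^t(\pi,b)=br_a+\beta\inf_y\ \inf_{p\in P_a(y)}\ \sum_zJ^{t+1}(\pi_{yz},bp^z),
\end{equation}
where $y$ ranges over kernels. The polytope $P_a(y)$ is defined by the row-sum equations and at most $5|\cS|^2|\cZ|$ inequalities. So it has at most $N=2^{5|\cS|^2|\cZ|}$ vertices.

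Let $\Omega^t_m$ be the set of tuples $(b_i,g_i)_{i=1}^m$, with $b_i\in\R_+^{\cS}$ and $g_i\in\R$, for which a single policy $\pi$ satisfies $J^t(\pi,b_i)\ge g_i$ for all $i$. The set $\Omega_m^{T+1}$ is given by $g_i\le0$ for all $i$. We claim that $(b_i,g_i)_i\in\Omega^t_m$ if and only if there is an action $a$ with the following property. For every kernel $y$ and all $p_{(1)},\dots,p_{(N)}\in P_a(y)$, there are numbers $g_{ikz}$ such that
\begin{equation}\label{eq:FO}
b_ir_a+\beta\sum_zg_{ikz}\ge g_i\quad\text{for all }i,k,\qquad
\bigl(b_ip_{(k)}^z,\ g_{ikz}\bigr)_{i,k}\in\Omega^{t+1}_{mN}\quad\text{for all }z .
\end{equation}

If $\pi$ witnesses membership, take its first action and $g_{ikz}=J^{t+1}(\pi_{yz},b_ip_{(k)}^z)$. Then \eqref{eq:FO} follows from \eqref{eq:J}.

Conversely, for each $y$ with $P_a(y)\neq\emptyset$, let $p_{(1)},\dots,p_{(N)}$ list all its vertices, with repetitions if necessary. Choose policies $\pi_{yz}$ that witness the memberships in \eqref{eq:FO}. For every $i$, the concave function
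\[
p\mapsto b_ir_a+\beta\sum_zJ^{t+1}(\pi_{yz},b_ip^z)
\]
is at least $g_i$ at the vertices, and hence on all of $P_a(y)$. By \eqref{eq:J}, the policy that plays $a$ and continues with $\pi_{yz}$ is a witness. This proves the claim.

By backward induction, we can write a first-order formula for $\Omega_1^1$. Tarski's theorem then describes the half-line $\{g:(b^1,g)\in\Omega_1^1\}$ by polynomial inequalities with rational coefficients. Its endpoint $\vr_\delta$ is therefore algebraic and can be computed exactly.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compact}]
The set of policies is a product of copies of the finite set $\cA$, so it is compact in the product topology. A strategy $\gamma$ of nature uses finitely supported distributions and can therefore produce only finitely many histories. Its expected reward $J(\pi,\gamma)$ depends on finitely many coordinates of $\pi$ and is continuous in $\pi$. Hence $\inf_\gamma J(\pi,\gamma)$ is upper semicontinuous and attains its maximum.

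It follows that $v_\delta<\kappa$ if and only if the open sets $\{\pi:J(\pi,\gamma)<\kappa\}$ cover all policies. By compactness, this holds if and only if the following statement is true for some $n$: there are $n$ strategies, each using at most $n$ atoms in every distribution, such that every policy earns less than $\kappa$ against one of them.

For fixed $n$, this is a first-order sentence. Indeed, each strategy is a finite tree whose branches are indexed by actions, atom indices and outcomes. Its atoms and weights are finitely many real variables, subject to the semialgebraic constraints \eqref{eq:D}. There are finitely many assignments of actions to the DM's nodes in the $n$ trees. An assignment comes from a policy exactly when it agrees on all nodes that have the same past actions, reports and outcomes, and this is a Boolean combination of equations between the variables. For a fixed assignment, each expected reward is a polynomial in the variables.

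The algorithm decides these sentences for $n=1,2,\dots$ and halts at the first true one. The argument does not use that all rows have the same noise level.
\end{proof}

\end{document}
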